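\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\id}{\mathbf 1}
\renewcommand{\d}{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Short proofs for e-backtesting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forecasts of the Expected Shortfall (ES) can be backtested without a model by betting on an e-statistic. Wang, Wang and Ziegel characterized the e-statistics available for this purpose. We prove their characterization in full by writing down the dominating e-statistic explicitly and checking it with one three-point inequality. We also show that every backtest e-statistic for ES is exactly a mixture of the standard one and the constant $1$. Their theorem on optimal betting processes receives a short proof as well, based on the sign of a bounded derivative. One case of that theorem is false as stated; we give a counterexample and prove a corrected version.
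\end{abstract}

\section{Introduction}

Under the Basel Accords, capital for market risk is computed from forecasts of the Expected Shortfall (ES), and a regulator needs to know whether these forecasts are too low. The e-backtesting method of \citet{WWZ}, henceforth WWZ, turns each loss and its forecast into an e-value and bets on these e-values over time. The method has two inputs, an e-statistic and a betting process.

We take the main theorem of WWZ to be their Theorem 5, which settles the first input by characterizing the e-statistics for ES paired with the Value-at-Risk (VaR). Their Theorem 1 is a special case of it. The second input is treated in their Theorem 3, which has the longest proof in that paper, so we consider it too. Table \ref{tab} compares the arguments.

\begin{table}[t]
\centering\small
\caption{Ingredients of the proofs}\label{tab}
\smallskip
\begin{tabular}{p{.2\textwidth}p{.42\textwidth}p{.28\textwidth}}
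\toprule
Step & WWZ & This paper\\
\midrule
Dominating e-statistic & Two lemmas; a weight is found by contradiction, covering $[0,1]$ with two intervals & A formula and one inequality\\[2pt]
Convergence of bets & Uniform convergence of concave functions, an argmax theorem, and continuity of the argmax in the forecast & The sign of a bounded derivative\\[2pt]
Convergence in $L^1$ & Separate estimates for three positions of the optimal bet & One dominating function\\
\bottomrule
\end{tabular}
\end{table}

Our contribution is three-fold. First, in Section \ref{sec:char} we prove the characterization at full strength and without auxiliary lemmas (Theorem \ref{th:es}). The explicit weights also give the measurability asserted in that theorem, which the original proof does not address. Second, we show that backtest e-statistics are equal to mixtures of the standard form, with no monotonicity assumption (Proposition \ref{prop:exact}). Third, in Section \ref{sec:bet} we prove the optimality theorem (Theorem \ref{th:opt}). Its case of converging forecasts needs additional hypotheses (Example \ref{ex:counter}), and the other cases are proved as stated.

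The short proof of Theorem \ref{th:es} is in the main text, and the remaining proofs are in Appendix \ref{app}. We use no result of WWZ, and only textbook facts from probability.

\subsection{Related literature}

The characterization is revisited by \citet[Theorem A.14]{OD}. At its core is the domination of an e-variable by an affine function. \citet{C24} proves such a result for bounded means by intersecting two intervals of slopes, and \citet{C25} simplifies the related result on merging e-values by using a concave envelope and a separating hyperplane. \citet{LRR} treat general moment constraints through the bipolar theorem. We need none of these tools. Our device, taking an extreme slope, is the classical one-dimensional step in the Hahn--Banach theorem; WWZ use it for a linear coefficient in their result on the variance. Our test distributions for Theorem \ref{th:es} are special cases of theirs, and the simplification lies in part (i) of that theorem. Parts (ii)--(iv) are direct checks, much as in WWZ. Proposition \ref{prop:exact} is an instance of the idea behind Osband's principle \citep{DFZ}, which WWZ mention as a route requiring stronger conditions.

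Empirical betting processes of the kind considered here are studied by \citet{WSR} and \citet{RW}. General plug-in methods are analyzed by \citet{FLR}, who also use uniform integrability to obtain expected growth rates. Locating an estimator by the sign of a monotone estimating function goes back to \citet{Huber}; see \citet[Lemma 5.10]{vdV}. The ratio inequality in Lemma \ref{lem:ratio} is a classical property of log-optimal portfolios \citep{BC,AC}.

\section{Risk measures and backtest e-statistics}

Let $\M$ be a set of distributions on $\R$ and let $\psi=(\rho,\phi):\M\to\R\times\R^{d-1}$, where $\rho$ is the risk measure under test. The words ``increasing'' and ``decreasing'' are used in the weak sense. The following notions are from WWZ.

\begin{definition}\label{def}
A measurable $e:\R^{d+1}\to[0,\infty]$ is a \emph{one-sided e-statistic} for $\psi$ if $\int e(x,r,\phi(F))\d F(x)\le1$ whenever $F\in\M$ and $r\ge\rho(F)$. It is a \emph{backtest e-statistic} if, in addition, $\int e(x,r,z)\d F(x)>1$ whenever $(r,z)\in\psi(\M)$, $F\in\M$ and $\rho(F)>r$. A backtest e-statistic is \emph{monotone} if it is decreasing in $r$.
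\end{definition}

Fix $p\in(0,1)$. For an integrable $X$, let $\VaR_p(X)=\inf\{x:\p(X\le x)\ge p\}$ and $\ES_p(X)=(1-p)^{-1}\int_p^1\VaR_a(X)\d a$. For every $z\in\R$,
\begin{equation}\label{eq:RU}
(1-p)(\ES_p(X)-z)=\int_p^1(\VaR_a(X)-z)\d a\le\int_0^1(\VaR_a(X)-z)_+\d a=\E[(X-z)_+],
\end{equation}
with equality if $z=\VaR_p(X)$. This is the relation of \citet{RU}. In particular, for $z<r$ and an integrable $U$ with $\VaR_p(U)=0$, the loss $X=z+(r-z)U$ satisfies
\begin{equation}\label{eq:std}
\VaR_p(X)=z,\qquad\text{and}\qquad \ES_p(X)\le r\iff\E[U_+]\le1-p.
\end{equation}
The standard e-statistic for $(\ES_p,\VaR_p)$ is
\[
e_p^{\ES}(x,r,z)=\frac{(x-z)_+}{(1-p)(r-z)}.
\]
As in WWZ, it equals $1$ if $x\le z=r$, and it equals $\infty$ if $x>z=r$ or $r<z$.

\section{Characterizing backtest e-statistics for ES}\label{sec:char}

In this section $\psi=(\ES_p,\VaR_p)$, and $\M$ consists of all distributions with a finite mean, so that $\psi(\M)=\{(r,z):z\le r\}$. A \emph{pair of weights} is a pair of measurable functions $h,k\ge0$ on $\{(r,z):z<r\}$ with $h+k\le1$. For such a pair, put
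\[
e_{h,k}(x,r,z)=1+h(r,z)\left(e_p^{\ES}(x,r,z)-1\right)+k(r,z)\frac{p-\id_{\{x\le z\}}}{1-p},\qquad z<r,
\]
and $e_{h,k}=e_p^{\ES}$ for $r\le z$. Thus, for $z<r$, $e_{h,k}$ is the mixture of $1$, $e_p^{\ES}$ and $\id_{\{x>z\}}/(1-p)$ with weights $1-h-k$, $h$ and $k$.

\begin{theorem}[WWZ, Theorem 5]\label{th:es}
The following statements hold.
\begin{enumerate}[(i)]
\item If a one-sided e-statistic $e$ is increasing in $x$, then there is a pair of weights with $e(x,r,z)\le e_{h,k}(x,r,z)$ for all $x\in\R$ and $z<r$.
\item Every $e_{h,k}$ is a one-sided e-statistic.
\item The function $e_{h,k}$ is a backtest e-statistic if and only if $h>0$ and $k=0$.
\item In that case, it is monotone if and only if $r\mapsto h(r,z)$ and $r\mapsto(r-z)/h(r,z)$ are increasing on $(z,\infty)$ for each $z$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $z<r$ and write
\[
g(u)=e(z+(r-z)u,r,z),\qquad f(u)=1-pg(0)-(1-p)g(u).
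\]
Take $V\ge0$ with $\E[V]\le1$, and let $U$ be $0$ with probability $p$ and a draw of $V$ otherwise. By \eqref{eq:std}, $\E[g(U)]\le1$. Every $u\ge0$ is an atom of some such $U$, so $g$ is finite, and the inequality reads $\E[f(V)]\ge0$. Constant $V$ give $f\ge0$ on $[0,1]$. For $0\le u<1\le v$, the $V$ with values in $\{u,v\}$ and mean $1$ gives
\begin{equation}\label{eq:three}
f(v)\ge(1-v)\frac{f(u)}{1-u}.
\end{equation}
Define
\begin{equation}\label{eq:weights}
h=\inf_{0\le u<1}\frac{f(u)}{1-u},\qquad k=f(0)-h.
\end{equation}
Then $h,k\ge0$ and $h+k=1-g(0)\le1$. We have $f(v)\ge h(1-v)$ for $0\le v<1$ by definition, and for $v\ge1$ by \eqref{eq:three}. Therefore
\[
g(v)=g(0)+\frac{f(0)-f(v)}{1-p}\le1-h-k+\frac{k+hv}{1-p}\quad\text{for }v>0,
\]
while $g(v)\le g(0)=1-h-k$ for $v\le0$. This is the bound $e\le e_{h,k}$. Since $f$ is decreasing, approximating $u$ from the right shows that the infimum in \eqref{eq:weights} can be taken over rational $u$. Hence $h$ and $k$ are measurable in $(r,z)$.

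(ii) Let $z=\VaR_p(X)$ and $r\ge\ES_p(X)$. Then $\p(X>z)\le1-p$, and $\E[(X-z)_+]\le(1-p)(r-z)$ by \eqref{eq:RU}. If $z<r$, each of the three components of the mixture has mean at most $1$. If $z=r$, then $X\le z$ and $e_{h,k}(X,r,z)=1$ almost surely.

(iii) If $z\le r<\ES_p(X)$, then $\E[e_p^{\ES}(X,r,z)]>1$ by \eqref{eq:RU}. So $h>0$ and $k=0$ are sufficient. Conversely, fix $z<r$ and $w\in(1,2]$. Let $U$ be $2$ with probability $(1-p)w/2$ and $0$ otherwise. By \eqref{eq:std}, the backtest property applies to $X=z+(r-z)U$ and gives $h(w-1)+k(w/2-1)>0$. Taking $w=2$ yields $h>0$, and letting $w\downarrow1$ yields $k=0$.

(iv) For $r>z$,
\[
e_{h,0}(x,r,z)=1-h(r,z)+\frac{h(r,z)}{r-z}\,\frac{(x-z)_+}{1-p}.
\]
This is decreasing in $r$ for every $x$ if and only if $1-h$ and $h/(r-z)$ are both decreasing; for necessity, take $x=z$ and let $x\to\infty$. The values prescribed for $r\le z$ are decreasing in $r$ and are at least those for $r>z$.
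\end{proof}

The choice $h=1$, $k=0$ shows that $e_p^{\ES}$ is a monotone backtest e-statistic, which is Theorem 1 of WWZ. Formula \eqref{eq:weights} can also be evaluated in concrete cases.

\begin{example}
By Jensen's inequality, $e=(e_p^{\ES})^{1/2}$ is a one-sided e-statistic. Here $f(u)=1-\sqrt{(1-p)u}$ for $u\ge0$, and \eqref{eq:weights} gives $h=(1+\sqrt p)/2$ and $k=(1-\sqrt p)/2$.
\end{example}

Part (i) gives an upper bound and assumes monotonicity in the loss. For backtest e-statistics the assumption is unnecessary, and the bound is an equality.

\begin{proposition}\label{prop:exact}
Every backtest e-statistic $e$ for $(\ES_p,\VaR_p)$ satisfies $e=1-h+he_p^{\ES}$ for all $x\in\R$ and $z<r$, where $h(r,z)=1-e(z,r,z)\in(0,1]$.
\end{proposition}

\section{Choosing the betting process}\label{sec:bet}

\subsection{The four methods}

We return to a general $\psi$ and a one-sided e-statistic $e$. Let $\Theta$ be the set of $\theta\in\psi(\M)$ with $e(x,\theta)<\infty$ for all $x$. The losses $L_t$ are adapted to a filtration $(\F_t)$, and the forecasts $\theta_t=(r_t,z_t)\in\Theta$ are $\F_{t-1}$-measurable. Let $Q_t$ be a fixed version of the conditional law of $L_t$ given $\F_{t-1}$. An adapted sequence is called iid if its terms have a common law and the $t$-th term is independent of $\F_{t-1}$; this is also how the term is used in the proofs of WWZ.

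Fix $\gamma\in(0,1]$ and write $\ell(\lambda,x)=\log(1-\lambda+\lambda x)$. A predictable process $\boldsymbol\lambda=(\lambda_t)$ with values in $[0,\gamma]$ yields
\[
M_T(\boldsymbol\lambda)=\prod_{t=1}^T(1-\lambda_t+\lambda_tX_t),\qquad X_t=e(L_t,\theta_t).
\]
Three of the methods of WWZ take $\lambda_t$ to be a maximizer over $[0,\gamma]$, chosen measurably, of
\[
\underbrace{\int\ell(\lambda,e(x,\theta_t))\d Q_t(x)}_{\text{GRO}},\qquad
\underbrace{\frac1{t-1}\sum_{s<t}\ell(\lambda,X_s)}_{\text{GREE}},\qquad
\underbrace{\frac1{t-1}\sum_{s<t}\ell(\lambda,e(L_s,\theta_t))}_{\text{GREL}},
\]
with $\lambda_1=0$ for the last two. The fourth is given by $M^{\rm GREM}=(M^{\rm GREE}+M^{\rm GREL})/2$.

\subsection{Optimality}

A method is \emph{asymptotically optimal} if $T^{-1}(\log M_T-\log M_T^{\rm GRO})\to0$ in $L^1$. It has \emph{asymptotic power one} if $\p(\max_{t\le T}M_t\ge1/\alpha)\to1$ for all $\alpha\in(0,1)$. Put $W(x)=|\ell(\gamma,x)|$. Since $\ell(\lambda,x)$ is monotone in $\lambda$ and vanishes at $\lambda=0$,
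\begin{equation}\label{eq:env}
|\ell(\lambda,x)|\le W(x)\qquad\text{for all }\lambda\in[0,\gamma].
\end{equation}

\begin{assumption}\label{ass}
For all $\theta\in\Theta$ and $t\ge1$, $\int W(e(x,\theta))\d Q_t(x)<\infty$.
\end{assumption}

WWZ take $\gamma=1$, so that $W(x)=|\log x|$, and their Assumption 1 implies ours.

\begin{theorem}\label{th:opt}
Under Assumption \ref{ass}, the following statements hold.
\begin{enumerate}[(i)]
\item GREE is asymptotically optimal if $(X_t)$ is iid and $(\theta_t)$ is deterministic.
\item GREL is asymptotically optimal if $(L_t)$ is iid and one of the following holds:
\begin{enumerate}[(a)]
\item the forecasts take finitely many values;
\item $\theta_t\to\theta_0$ in probability, each $e(x,\cdot)$ is continuous on a set $K$ containing $\theta_0$ and all forecasts, and $(W(X_t))_{t\ge1}$ is uniformly integrable.
\end{enumerate}
\item GREM is asymptotically optimal if GREE or GREL is.
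\end{enumerate}
Suppose further that $e$ is a backtest e-statistic, that $r_t<\rho(Q_t)-\varepsilon$ for some $\varepsilon>0$ and all $t$, and that $\theta_0\in\psi(\M)$ in case (b). Then GREE in (i), GREL in (ii), and GREM in both have asymptotic power one.
\end{theorem}

For $\gamma=1$ this is Theorem 3 of WWZ, except in case (b). There we drop compactness, but we add uniform integrability and, for the statement on power, $\theta_0\in\psi(\M)$. Neither addition can be omitted.

\begin{example}\label{ex:counter}
Let $\gamma=1$ and $d=1$. Let the $L_t$ be iid with law $F$, where $L_t-3$ is standard exponential. Let $\rho$ be the mean on $\M=\{F\}\cup\{\delta_c:1\le c\le5/4\}$. For $r>1$, write $m=1/(r-1)$ and
\[
b(x,r)=\big(\exp(2\min\{x,2m\})-\exp(2m)\big)_+,
\]
and let $b(x,r)=0$ for $r\le1$. The function $e(x,r)=x_+\exp(-b(x,r))/\max\{r,1\}$ is continuous. It is one-sided because $b\ge0$. For $r\in[1,5/4]$ and $0\le x\le4$ we have $e(x,r)=x/r$, and so $\E[e(L_1,r)]\ge2.4\,\p(L_1\le4)>1$. Hence $e$ is a backtest e-statistic. Each $b(\cdot,r)$ is bounded, so Assumption 1 of WWZ holds.

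Put $m_t=\max\{4,L_1,\dots,L_t\}$ and $r_t=1+1/m_{t-1}$. These forecasts lie in $[1,5/4]$ and converge to $1$, whereas $\rho(F)=4$. For $s<t$ we have $e(L_s,r_t)=L_s/r_t>1$, so GREL bets $\lambda_t=1$ for all $t\ge2$. Almost surely $m_t/\log t\to1$, and thus $b(L_t,r_t)=\exp(2m_t)-\exp(2m_{t-1})$ for all large $t$. Summing over $t$ gives
\[
\log M_T^{\rm GREL}\le O(T)-\exp(2m_T)=O(T)-T^{2+o(1)}\quad\text{almost surely}.
\]
Hence $\sup_TM_T^{\rm GREL}<\infty$ almost surely, and GREL does not have asymptotic power one. Lemma \ref{lem:ratio} with $\lambda=0$ gives $\E[1/M_T^{\rm GRO}]\le1$, so $\p(\log M_T^{\rm GRO}\le-T)\to0$. Therefore GREL is not asymptotically optimal either.

For the second addition, let $\rho$ be the mean on the integrable laws on $(0,\infty)$. Take $e(x,r)=1-r^2+rx$ for $0\le r\le1$ and $e(x,r)=x/r$ for $r>1$, where $x>0$. This is a backtest e-statistic. With $L_t=2$ and $r_t=2^{-t}\to0\notin\psi(\M)$, every betting process satisfies $M_T\le\prod_{t\ge1}(1+2^{1-t})<\infty$.
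\end{example}

\begin{remark}
Since $e_p^{\ES}$ vanishes for $x\le z<r$, Assumption \ref{ass} with $\gamma=1$ fails for it whenever $Q_t$ charges $(-\infty,z]$. It holds for $\gamma<1$ and integrable losses. If moreover the forecasts lie in a compact subset of $\{z<r\}$, then $W(X_t)\le C+\log(1+|L_t|)$ for a constant $C$. In that setting, the two additions in (b) are automatic.
\end{remark}

\section{Concluding remarks}

The characterization of e-statistics for ES follows from formula \eqref{eq:weights} and inequality \eqref{eq:three}. The optimality of the empirical betting processes follows from the bound \eqref{eq:env} and the boundedness of $\partial\ell/\partial\lambda$ at each interior bet. We have not determined whether GREM keeps asymptotic power one in case (b) when only uniform integrability is dropped.

\appendix
\section{Omitted proofs}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
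Fix $z<r$ and $u\in\R$, and define $g$ as in the proof of Theorem \ref{th:es}. Let $U$ have law $(1-a-b)\delta_0+a\delta_u+b\delta_2$, where $a\ge0$ is small and $b$ is close to $b_a=(1-p-au_+)/2$. Then $a<p$ and $a+b<1-p$, so $\VaR_p(U)=0$. By \eqref{eq:std} and Definition \ref{def}, $\E[g(U)]\le1$ for $b\le b_a$, and $\E[g(U)]>1$ for $b>b_a$. In particular, $g(0)$, $g(u)$ and $g(2)$ are finite. Since $\E[g(U)]$ is affine in $b$, we get $g(2)>g(0)$ and
\[
g(0)+a\,(g(u)-g(0))+\frac{1-p-au_+}{2}\,(g(2)-g(0))=1\quad\text{for all small }a\ge0.
\]
The constant term gives $h:=1-g(0)=(1-p)(g(2)-g(0))/2\in(0,1]$. The coefficient of $a$ then gives $g(u)=1-h+hu_+/(1-p)$.
\end{proof}

For Theorem \ref{th:opt} we use two lemmas. The first handles all the convergence statements.

\begin{lemma}\label{lem:conv}
Suppose that $(L_t)$ is iid and that Assumption \ref{ass} and condition (b) hold. Then $\E[W(e(L_1,\theta_0))]<\infty$. If $\lambda^*$ maximizes $\E[\ell(\lambda,e(L_1,\theta_0))]$ over $[0,\gamma]$, then for both GREL and GRO,
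\[
\ell(\lambda_t,X_t)-\ell(\lambda^*,e(L_t,\theta_0))\to0\quad\text{in }L^1.
\]
\end{lemma}

\begin{proof}
Let $L$ be a copy of $L_1$ that is independent of every $\F_t$, and put $X=e(L,\theta_0)$. Since $(\lambda_t,\theta_t)$ is $\F_{t-1}$-measurable, we may replace $L_t$ by $L$ in the claim. We have $e(L,\theta_t)\to X$ in probability, so $\E[W(X)]<\infty$ by Fatou's lemma. By \eqref{eq:env}, the differences are uniformly integrable, and convergence in probability suffices. If $X=1$ almost surely, this follows from \eqref{eq:env} and $W(1)=0$. Otherwise, it suffices to show that $\lambda_t\to\lambda^*$ in probability.

Fix $a\in(0,\gamma)$. The derivative $\partial_\lambda\ell(a,x)=(x-1)/(1-a+ax)$ extends to a bounded continuous function of $x\in[0,\infty]$. Write $D(y,\theta)=\partial_\lambda\ell(a,e(y,\theta))$. The concave function maximized by $\lambda_t$ has slope $S_t=\int D(y,\theta_t)\d\mu_t(y)$ at $a$. Here $\mu_t$ is the empirical law of $L_1,\dots,L_{t-1}$ for GREL, and the law of $L$ for GRO. Let $\omega_\eta(y)$ be the supremum of $|D(y,\theta)-D(y,\theta_0)|$ over $\theta\in K$ with $|\theta-\theta_0|\le\eta$. Then
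\[
\E\Big|S_t-\int D(y,\theta_0)\d\mu_t(y)\Big|\le\E[\omega_\eta(L)]+2\sup|D|\;\p(|\theta_t-\theta_0|>\eta).
\]
The right side vanishes as $t\to\infty$ and then $\eta\downarrow0$, by bounded convergence. By the law of large numbers, $S_t\to\E[\partial_\lambda\ell(a,X)]$ in probability. As $\lambda\mapsto\E[\ell(\lambda,X)]$ is strictly concave, this limit is positive if $a<\lambda^*$ and negative if $a>\lambda^*$. A positive slope forces $\lambda_t\ge a$, and a negative slope forces $\lambda_t\le a$. Since $a$ was arbitrary, $\lambda_t\to\lambda^*$ in probability.
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $X\ge0$ satisfy $\E[W(X)]<\infty$, let $\lambda^*$ maximize $\E[\ell(\lambda,X)]$ over $[0,\gamma]$, and put $Y=1-\lambda^*+\lambda^*X$. Then $\E[(1-\lambda+\lambda X)/Y]\le1$ for all $\lambda\in[0,\gamma]$. If $\E[X]>1$, then also $\E[Y^{-1/2}]<1$.
\end{lemma}

\begin{proof}
Let $R=(1-\lambda+\lambda X)/Y$ and $0<\eta\le1/2$. Comparing $\lambda^*$ with $(1-\eta)\lambda^*+\eta\lambda$ gives $\E[\eta^{-1}\log(1+\eta(R-1))]\le0$. The integrand is at least $-2\log2$ and increases to $R-1$ as $\eta\downarrow0$, so $\E[R]\le1$. If $\E[X]>1$, the case $\lambda=\gamma$ shows that $\p(Y\ne1)>0$. The case $\lambda=0$ then gives $2\E[Y^{-1/2}]<1+\E[1/Y]\le2$.
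\end{proof}

\begin{proof}[Proof of Theorem \ref{th:opt}]
For (i) and (ii), we find variables $Y_t$ such that
\begin{equation}\label{eq:target}
\ell(\lambda_t,X_t)-\log Y_t\to0\quad\text{in }L^1
\end{equation}
for both the empirical method and GRO. Averaging over $t\le T$ then proves optimality.

In (ii)(b), this is Lemma \ref{lem:conv}, with $\log Y_t=\ell(\lambda^*,e(L_t,\theta_0))$. The lemma also applies to any constant forecast $\theta\in\Theta$, by taking $K=\{\theta\}$ and using Assumption \ref{ass}. Call the corresponding maximizer $\lambda^*(\theta)$. In (ii)(a), take $\log Y_t=\ell(\lambda^*(\theta_t),X_t)$. The absolute difference in \eqref{eq:target} is at most the sum of the absolute differences for the finitely many constant forecasts, so it tends to $0$ in $L^1$. In (i), $\E[W(X_1)]<\infty$ by Assumption \ref{ass}. Apply the constant case to the losses $X_t$ and the function $(x,\theta)\mapsto x_+$, for which GREL is GREE, and take $\log Y_t=\ell(\lambda^*,X_t)$.

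For (iii), Lemma \ref{lem:ratio} applied under $Q_t$ shows that $M_T(\boldsymbol\lambda)/M_T^{\rm GRO}$ is a supermartingale for every $\boldsymbol\lambda$. So $R_T=M_T^{\rm GREM}/M_T^{\rm GRO}$ has mean at most $1$. Let $R_T'$ be the same ratio for whichever of GREE and GREL is optimal. Then $R_T\ge R_T'/2$, and hence
\[
|\log R_T|\le R_T+\log2+|\log R_T'|.
\]
Taking expectations and dividing by $T$ proves (iii).

It remains to prove the statement on power. Given $\F_{t-1}$, each $Y_t$ is distributed as the variable $Y$ of Lemma \ref{lem:ratio} for one of finitely many laws of $X$. Each of these laws has mean greater than $1$ by the backtest property; in case (b) we use $r_0\le\rho(Q_1)-\varepsilon$ and $\theta_0=(r_0,z_0)\in\psi(\M)$. Thus $\E[Y_t^{-1/2}\mid\F_{t-1}]\le\exp(-c)$ for some constant $c>0$, and Markov's inequality gives
\[
\p\Big(\sum_{t\le T}\log Y_t\le cT\Big)\le\exp(cT/2)\,\E\Big[\prod_{t\le T}Y_t^{-1/2}\Big]\le\exp(-cT/2).
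\]
Together with \eqref{eq:target}, this yields $\p(\log M_T\ge cT/2)\to1$ for GREE in (i) and for GREL in (ii). Finally, $M_T^{\rm GREM}$ is at least half of each of these processes, so it also tends to infinity in probability.
\end{proof}

\end{document}
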